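# Convergence of the stochastic mesh estimator as the number of exercise opportunities grows

Claude

*Autonomous unpublished manuscript*

Avramidis and Matzinger (2004) bounded the error of the Broadie–Glasserman stochastic mesh estimator under fourth-moment conditions. Their error size grows geometrically with the number $T$ of exercise opportunities, and later work reduced this growth to linear. For any Markov model with transition densities and any bounded non-negative payoff, we prove that the mean absolute error with $b$ paths is at most of order $\sqrt\eta+\sqrt T\,\eta$, up to powers of $\log T$. Here $\eta=\mathrm E\min(1,\rho/b)$, and $\rho$ is the largest one-step likelihood ratio along a path. Both terms are necessary, up to logarithms. The bound extends to integrable payoffs, and gives consistency with no moment condition on the likelihood ratios. For standard puts and calls in the $d$-dimensional Black–Scholes model we identify the critical mesh size: with $b=\lceil T^\nu\rceil$, the error tends to zero if $\nu>(d+1)/2$, and the bias tends to infinity if $(d-1)/2<\nu<(d+1)/2$.

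## 1 Introduction

A Bermudan option on several assets can rarely be priced in closed form, and simulation is often the only practical approach. The stochastic mesh method of Broadie and Glasserman (2004) simulates $b$ paths and solves a dynamic program on the sampled states, which are linked by likelihood-ratio weights. It needs no basis functions, but its bias can be large when the number $T$ of exercise opportunities is large. We ask how large $b$ must be in relation to $T$.

We first recall what is known. Under fourth-moment conditions on payoffs and ratios of transition densities, Avramidis and Matzinger (2004, Theorem 1) proved that the estimator $\hat q$ of the price $q$ satisfies

$$P\left\{|\hat q-q|>(1+\delta b^{-\gamma})^T-1\right\}\le \frac{6CT}{\delta^4b^{1-4\gamma}}+O(b^{-2+4\gamma}),\qquad \delta>0,\quad 0<\gamma<\tfrac14. \tag{1}$$

Del Moral *et al.* (2011) and Del Moral, Hu and Oudjane (2010) obtained moment bounds of order $b^{-1/2}$ for mesh schemes, under conditions on density ratios and with constants that are sums over the stages. Agarwal and Juneja (2013) studied the mean square error, and Kusuoka and Morimoto (2014) treated Hörmander-type diffusions.

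The work closest to ours is Belomestny, Kaledin and Schoenmakers (2020). For a mesh truncated to a ball, they bounded the mean absolute error by a multiple of $T(1+F)/\sqrt b$, where $F^2$ bounds the expected one-step likelihood ratio on the ball. For a $d$-dimensional diffusion with Gaussian upper bounds on its densities, this is $Tn^{-1/2}$ up to logarithms, where $n=b/T^{d/2}$. It guarantees a small error when $b$ is somewhat larger than $T^{d/2+2}$.

The factor $T$ comes from adding one error per stage. We show that the errors accumulate much more slowly than this. Our results concern the original, untruncated estimator and non-negative payoffs.

* Theorem 1 is a non-asymptotic bound that needs only transition densities and integrable payoffs. Its leading term carries the factor $\sqrt{\log(eT)}$ and a pathwise maximum of likelihood ratios, in place of a sum over stages.
* Theorem 2 shows that, under the hypotheses of (1), the first term on its right side can be deleted and any $\gamma<1/2$ is allowed.
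* Theorem 3 gives the error bound $n^{-1/2}+\sqrt T/n$, up to logarithms, for bounded payoffs and diffusions with two-sided Gaussian bounds. A Brownian example gives a matching lower bound for $n\ge1$. For the usual Black–Scholes puts and calls, the critical mesh size is $T^{(d+1)/2+o(1)}$.

Glasserman and Yu (2004) found critical sample sizes of a similar kind for regression methods, in terms of the number of basis functions.

Section 2 sets up the problem and the method. Section 3 proves the general bounds, Section 4 treats diffusions and the lower bounds, and Section 5 concludes.

## 2 Background

### 2.1 Bermudan option pricing

Let $S_0=x_0,S_1,\dots,S_T$ be a Markov chain in $\mathbb R^d$ with risk-neutral transition densities $f_t(x,y)$. Write $P_tw(x)=\int f_t(x,y)w(y)\,dy$, and let $p_{t+1}(y)=\mathrm Ef_t(S_t,y)$ be the density of $S_{t+1}$. The discounted payoffs $h_t$ are non-negative Borel functions. We put

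$$H_t=\max_{t\le s\le T}h_s(S_s),\qquad H=H_0,$$

and assume throughout that $\mathrm EH<\infty$. The value functions are $q_T=h_T$ and $q_t=\max\{h_t,P_tq_{t+1}\}$. The price is $q=q_0(x_0)$.

A *supersolution* is a sequence of non-negative functions with $w_t\ge P_tw_{t+1}$. Its *increments* are $\alpha_t=w_t-P_tw_{t+1}$ for $t<T$, and $\alpha_T=w_T$. Thus

$$w_t(x)=\mathrm E\Big[\sum_{s=t}^T\alpha_s(S_s)\,\Big|\,S_t=x\Big].$$

### 2.2 The stochastic mesh method

We use the stratified implementation, which is the one in (1). Generate independent copies $S^1,\dots,S^b$ of the chain, and let $\mathcal F_t$ be generated by all paths up to stage $t$. With $0/0=0$, define

$$G_t(y)=\sum_{k=1}^bf_t(S_t^k,y),\qquad W_t^i(y)=\frac{f_t(S_t^i,y)}{G_t(y)},\qquad W_t(i,j)=W_t^i(S_{t+1}^j).$$

For every non-negative function $g$, which may depend on $\mathcal F_t$, we have almost surely

$$\sum_iW_t(i,j)=1,\qquad \mathrm E\Big[\sum_jW_t(i,j)g(S_{t+1}^j)\,\Big|\,\mathcal F_t\Big]=P_tg(S_t^i). \tag{2}$$

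The first identity drives the analysis of Belomestny, Kaledin and Schoenmakers (2020). The second is the unbiasedness property used by Broadie and Glasserman (2004) and by Avramidis and Matzinger (2004).

An *array* is a family $\varphi=(\varphi_t(i))_{0\le t\le T,\,1\le i\le b}$ of non-negative random variables. Functions $\varphi_t$ on $\mathbb R^d$ are identified with the array $\varphi_t(S_t^i)$. Given an array, set

$$v_T=\varphi_T,\qquad v_t=\max\{\varphi_t,W_tv_{t+1}\},\qquad V(\varphi)=\frac1b\sum_iv_0(i),\qquad \langle\varphi\rangle=\frac1b\sum_{t,i}\varphi_t(i).$$

The mesh estimator is $\hat q=V(h)$. By backward induction, $V$ is monotone, positively homogeneous and countably subadditive.

The *potential* of an array $a$ is the array given by $u_T=a_T$ and $u_t=a_t+W_tu_{t+1}$. The first identity in (2) gives $V(u)=\langle a\rangle$. Every array is dominated by its own potential, so $V(\varphi)\le\langle\varphi\rangle$. Hence

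$$V(\varphi)\le\langle a\rangle+V\big((\varphi-u)^+\big)\le\langle a\rangle+\big\langle(\varphi-u)^+\big\rangle. \tag{3}$$

## 3 Convergence results

Define

$$\rho_t=\frac{f_t(S_t,S_{t+1})}{p_{t+1}(S_{t+1})},\qquad \eta=\mathrm E\min\Big\{1,\ \frac1b\max_{0\le t<T}\rho_t\Big\},\qquad \ell=\log(eT).$$

Since $\rho_0=1$, we have $1/b\le\eta\le1$. The following is the main result.

**THEOREM 1** *There is an absolute constant $K$ such that, for every model of Section 2.1, all $b,T\ge1$ and all $M>0$,*

$$\mathrm E|\hat q-q|\le KM\Big(\sqrt{\ell\eta}+\sqrt T\,\ell^{3/2}\eta\Big)+K\sqrt{T\ell}\;\mathrm E(H-M)^+. \tag{4}$$

For a fixed model, $\eta\to0$ as $b\to\infty$ by dominated convergence. Letting $M\to\infty$ afterwards shows that $\hat q\to q$ in mean, with no further assumption.

If $h\le1$ and $\mathrm E\rho_t\le F^2$ for all $t$, even the crude estimate $\eta\le TF^2/b$ gives

$$\mathrm E|\hat q-q|\le K\big(\sqrt{T\ell}\,F/\sqrt b+(T\ell)^{3/2}F^2/b\big).$$

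Whenever $TF/\sqrt b\le1$, this is at most $TF/\sqrt b$ times a factor of order $\ell^{3/2}/\sqrt T$. For diffusions, $\eta$ is much smaller than the crude estimate.

**PROOF** We will apply (3) to the potential of the increments of the true value function. This use of the Doob decomposition is in the spirit of the dual bounds of Rogers (2002) and Haugh and Kogan (2004). Only downward deviations of a potential then matter, and two lemmas control them with no loss in $T$.

Take finite non-negative Borel rewards $a_t(x,y)$, $t<T$, and $a_T(x)$, and Borel functions $k_t(x)\in\{0,1\}$. Write $a_t(i)$ and $k_t(i)$ for their values on path $i$. Define

$$A_T=a_T(S_T),\qquad A_t=a_t(S_t,S_{t+1})+k_t(S_t)A_{t+1},$$

$$u_T(i)=a_T(i),\qquad u_t(i)=a_t(i)+k_t(i)(W_tu_{t+1})(i).$$

We take $k_t\equiv1$, so that $u$ is a potential, everywhere except in Lemma 1 and Claim 1.

**LEMMA 1** *Let $m\ge1$, $\theta=m/(m+1)$ and $\Lambda_t(z,x)=\mathrm E[(1+zA_t)^{-m}\mid S_t=x]$. For all $\mathcal F_t$-measurable $z_1,\dots,z_b\ge0$,*

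$$\mathrm E\Big[\exp\Big(-\theta\sum_iz_iu_t(i)\Big)\,\Big|\,\mathcal F_t\Big]\le\prod_i\Lambda_t(z_i,S_t^i)^{1-\theta}.$$

**PROOF** Since $m(1-\theta)=\theta$, the case $t=T$ follows from $e^{-x}\le(1+x)^{-1}$. Assume the statement at $t+1$, and put

$$Y_i=S_{t+1}^i,\qquad z_i'=k_t(i)z_i,\qquad \zeta(y)=\sum_iz_i'W_t^i(y),\qquad \psi=\Lambda_{t+1}^{-1/m},$$

$$U_i=e^{-mz_ia_t(i)}\frac{\Lambda_{t+1}(z_i',Y_i)}{\Lambda_t(z_i,S_t^i)},\qquad U_i'=\frac{\psi(z_i',Y_i)}{\psi(\zeta(Y_i),Y_i)}.$$

We have

$$\sum_iz_iu_t(i)=\sum_iz_ia_t(i)+\sum_j\zeta(Y_j)u_{t+1}(j).$$

Use the induction hypothesis, and then the conditional independence of the $Y_i$. The expectation in the lemma is at most

$$\prod_i\mathrm E\big[e^{-\theta z_ia_t(i)}\Lambda_{t+1}(\zeta(Y_i),Y_i)^{1-\theta}\mid\mathcal F_t\big]=\prod_i\Lambda_t(z_i,S_t^i)^{1-\theta}\;\prod_i\mathrm E\big[U_i^{1-\theta}(U_i')^{\theta}\mid\mathcal F_t\big].$$

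We show that the last product is at most one. The inequality $1+zA_t\le e^{za_t}(1+zk_tA_{t+1})$ and the Markov property give $\mathrm E[U_i\mid\mathcal F_t]\le1$.

Next, $\psi(z,y)$ is the power mean of order $-m$ of $1+zA_{t+1}$, given $S_{t+1}=y$. It is concave in $z$ by the reverse Minkowski inequality. Jensen's inequality therefore gives

$$\sum_i\mathrm E[U_i'\mid\mathcal F_t]=\int G_t(y)\,\frac{\sum_iW_t^i(y)\psi(z_i',y)}{\psi(\zeta(y),y)}\,dy\le\int G_t(y)\,dy=b.$$

Since $U^{1-\theta}(U')^\theta\le(1-\theta)U+\theta U'$, the $b$ factors of the last product have sum at most $b$. Their product is thus at most one. □

**LEMMA 2** *Let $k\equiv1$ and $t<T$, and let $\Omega\subset\mathbb R^d$ be an $\mathcal F_t$-measurable random set. Put $\mu_r(y)=\mathrm E[A_{t+1}^r\mid S_{t+1}=y]$, and suppose that*

$$\mu=\int_\Omega f_t(S_t^i,y)\mu_1(y)\,dy\quad\text{and}\quad\sigma^2=\int_\Omega f_t(S_t^i,y)W_t^i(y)\mu_2(y)\,dy$$

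*are finite. Then, for $s>0$,*

$$P\{(W_tu_{t+1})(i)\le\mu-s\mid\mathcal F_t\}\le\exp\{-s^2/(8\sigma^2)\}.$$

**PROOF** For $m=1$ we have $\Lambda_{t+1}^{1/2}\le(1+\Lambda_{t+1})/2\le1-(z\mu_1-z^2\mu_2)/2$. Apply Lemma 1 at stage $t+1$ with $z_j=\lambda W_t(i,j)1_\Omega(S_{t+1}^j)$. Conditional independence, the inequality $1+x\le e^x$ and (2) give

$$\mathrm E\big[e^{-\lambda(W_tu_{t+1})(i)/2}\mid\mathcal F_t\big]\le e^{-(\lambda\mu-\lambda^2\sigma^2)/2}.$$

Now use Markov's inequality with $\lambda=s/(2\sigma^2)$. If $\sigma=0$, let $\lambda\to\infty$. □

We first deal with underestimation of the price.

**CLAIM 1** For $\varepsilon>0$, $\;P\{\hat q\le q-\varepsilon\}\le\exp\{-b\varepsilon^2/(8\mathrm EH_1^2)\}$.

**PROOF OF CLAIM 1** If $q=h_0(x_0)$, then $\hat q\ge q$. Otherwise take $k_t=1\{h_t<q_t\}$ for $t<T$, $a_t=(1-k_t)h_t$ and $a_T=h_T$. Then $A_0$ is the payoff of the optimal stopping rule, so $\mathrm EA_0=q$ and $A_0\le H_1$. By backward induction, $\hat q\ge b^{-1}\sum_iu_0(i)$. Lemma 1 with $m=1$ and $z_i=\lambda$ yields

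$$\mathrm Ee^{-\lambda b\hat q/2}\le\exp\{-b(\lambda q-\lambda^2\mathrm EH_1^2)/2\}.$$

Markov's inequality with $\lambda=\varepsilon/(2\mathrm EH_1^2)$ proves the claim. □

The next claim limits how much the mesh can inflate a payoff, however poor its weights are. For Borel sets $B=(B_0,\dots,B_T)$, define

$$w_t^B(x)=P\{S_s\in B_s\text{ for some }s\ge t\mid S_t=x\}.$$

This is a supersolution with values in $[0,1]$, and it equals one on $B_t$. We abbreviate $w_0^B(x_0)$ to $w_0^B$.

**CLAIM 2** We have $\mathrm EV(1_B)\le30\sqrt{T\ell}\,w_0^B$. For all non-negative Borel functions $\varphi_t$,

$$\mathrm EV(\varphi)\le60\sqrt{T\ell}\;\mathrm E\max_t\varphi_t(S_t).$$

**PROOF OF CLAIM 2** Let $w=w^B$ have increments $\alpha_t$, and put $\Delta_t=w_{t+1}(S_{t+1})-P_tw_{t+1}(S_t)$. Choose the rewards

$$a_t=\alpha_t+\Delta_t^2+\mathrm E[\Delta_t^2\mid S_t]\quad(t<T),\qquad a_T=\alpha_T.$$

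Evaluating functions along the chain, we have $\mathrm E\Delta_t^2\le\mathrm Ew_{t+1}^2-\mathrm Ew_t^2+2\mathrm E\alpha_t$. Summing gives $\sum_t\mathrm E\Delta_t^2\le2w_0^B$, and so $\mathrm E\langle a\rangle\le5w_0^B$.

Condition on $S_t=x\in B_t$. Then $-\sum_{s=t}^{T-1}\Delta_s=1-\sum_{s=t}^T\alpha_s$. As in Bercu and Touati (2008), the inequality $e^{y-y^2/2}\le1+y+y^2/2$, valid for all real $y$, implies

$$\mathrm E\exp\Big\{-\lambda\sum_{s=t}^{T-1}\Delta_s-\frac{\lambda^2}2\sum_{s=t}^{T-1}\big(\Delta_s^2+\mathrm E[\Delta_s^2\mid S_s]\big)\Big\}\le1.$$

For $\lambda\ge2$ it follows that $\mathrm Ee^{-\lambda^2A_t/2}\le e^{-\lambda}$, and hence $P\{1/A_t\ge\lambda\}\le e^{-\lambda/2}$. Thus $1/A_t$ is stochastically dominated by $2+2\xi$, where $\xi$ is standard exponential. Its $L^m$ norm is at most $4m$, so

$$\Lambda_t(z,x)\le(4m/z)^m\qquad\text{for }x\in B_t.$$

Apply Lemma 1 with $m=\ell$, $z_i=z:=4\sqrt{T\ell}$, and $z_j=0$ for $j\ne i$. On $\{S_t^i\in B_t\}$,

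$$P\{u_t(i)\le1/z\mid\mathcal F_t\}\le e(\ell/T)^{\theta/2}\le e^{3/2}\sqrt{\ell/T},$$

where we used $T^{1-\theta}\le e$. Also $P\{S_t\in B_t\}\le w_0^B$. Inequality (3), applied to $za$, now gives

$$\mathrm EV(1_B)\le5zw_0^B+(T+1)e^{3/2}\sqrt{\ell/T}\,w_0^B\le30\sqrt{T\ell}\,w_0^B.$$

The second assertion follows from subadditivity, since $x\le\sum_{j\in\mathbb Z}2^j1\{x>2^j\}\le2x$ for $x\ge0$. □

We now locate the states at which the weights are poor. For $t<T$, put

$$r_t(x,y)=\min\Big\{1,\frac{f_t(x,y)}{bp_{t+1}(y)}\Big\},\qquad \bar r_t(y)=\frac{\mathrm E[f_t(S_t,y)r_t(S_t,y)]}{p_{t+1}(y)},$$

with both equal to one if $p_{t+1}(y)\in\{0,\infty\}$. Let $R_t=r_t(S_t,S_{t+1})$ and $R=\max_tR_t$. Then $\mathrm ER=\eta$ and $\bar r_t(S_{t+1})=\mathrm E[R_t\mid S_{t+1}]$. Partition $\mathbb R^d$ into

$$N_t=\{\bar r_t>1/(64\ell)\},\qquad \Omega_t=\{G_t\ge bp_{t+1}/2\}\setminus N_t,\qquad \Omega_t'=\{G_t<bp_{t+1}/2\}\setminus N_t.$$

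Finally, define

$$\beta_t(x)=\mathrm E[\ell R_t+1_{N_t}(S_{t+1})\mid S_t=x],\qquad D_t(i)=\int_{\Omega_t'}f_t(S_t^i,y)\,dy,$$

with $\beta_T=D_T=0$, and set $\beta^*=\max_t\beta_t(S_t)$.

**CLAIM 3** For $s>0$,

$$\mathrm E\langle D\rangle\le32\eta,\qquad P\{\beta^*>s\}\le65\ell\eta/s,\qquad \mathrm E\sqrt{\beta^*}\le2\sqrt{65\ell\eta}.$$

**PROOF OF CLAIM 3** Fix $y\notin N_t$ and write $\bar r=\bar r_t(y)$. The variables $\xi_k=r_t(S_t^k,y)$ are independent, and their sum is at most $G_t(y)/(bp_{t+1}(y))$. For $x\ge0$,

$$\min(1,x)\ge x-x\min(1,x),\qquad \min(1,x)^2\le x\min(1,x).$$

Therefore $\sum_k\mathrm E\xi_k\ge1-\bar r\ge3/4$ and $\sum_k\mathrm E\xi_k^2\le\bar r$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$P\{y\in\Omega_t'\}\le e^{-1/(32\bar r)}\le e^{-\ell}e^{-1/(64\bar r)}\le64\bar r/T.$$

It follows that

$$\mathrm E\langle D\rangle=\frac1b\sum_{t<T}\mathrm E\int_{\Omega_t'}G_t\le\frac{32}T\sum_{t<T}\int p_{t+1}\bar r_t\le32\eta.$$

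By the Markov property, $\bar r_t(S_{t+1})\le\mathrm E[R\mid S_{t+1},\dots,S_T]$. Doob's maximal inequality for this reverse martingale shows that the event $\mathcal N=\{S_{t+1}\in N_t\text{ for some }t\}$ has probability at most $64\ell\eta$. Since

$$\beta_t(S_t)\le\mathrm E[\ell R+1_{\mathcal N}\mid S_0,\dots,S_t],$$

a second application of Doob's inequality gives the tail bound. Integrating it gives the last assertion. □

**CLAIM 4** Let $w$ be a supersolution with values in $[0,1]$, and let $u$ be the potential of its increments. Then, for all $t$ and $i$,

$$\mathrm E\big[(w_t-u_t-7\sqrt{\beta_t})^+(i)\mid\mathcal F_t\big]\le\frac{\sqrt{\beta_t(S_t^i)}}T+D_t(i).$$

**PROOF OF CLAIM 4** Both sides vanish at $t=T$. For $t<T$, write $\beta=\beta_t(S_t^i)$, which is positive, and use Lemma 2 with $\Omega=\Omega_t$. Here $\mu_1=w_{t+1}$. Moreover $\mu_2\le2$, because $A_{t+1}^2\le2\sum_{s>t}\alpha_sA_s$ and $\mathrm E[A_s\mid S_s]\le1$.

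On $\Omega_t$ we have $W_t^i(y)\le2r_t(S_t^i,y)$, so $\sigma^2\le4\beta/\ell$. Also $P_t1_{N_t}(S_t^i)\le\min(1,\beta)\le\sqrt\beta$, so

$$\mu\ge P_tw_{t+1}(S_t^i)-\sqrt\beta-D_t(i).$$

Since $w_t-u_t=P_tw_{t+1}-W_tu_{t+1}$, the expectation in the claim is at most

$$D_t(i)+\int_{6\sqrt\beta}^\infty e^{-\ell s^2/(32\beta)}\,ds\le D_t(i)+\frac83\sqrt\beta\,e^{-\ell}\le D_t(i)+\frac{\sqrt\beta}T.\qquad\square$$

We can now prove (4). Suppose first that $h\le1$. Let $u$ be the potential of the increments $\alpha$ of $(q_t)$, so that $\mathrm E\langle\alpha\rangle=q$. With $\varphi_t=\min(1,7\sqrt{\beta_t})$,

$$(h_t-u_t)^+\le\varphi_t+(q_t-u_t-7\sqrt{\beta_t})^+.$$

By (3) and Claims 3 and 4,

$$\mathrm E\hat q-q\le\mathrm EV(\varphi)+\mathrm E\sqrt{\beta^*}+32\eta. \tag{5}$$

For $j\ge1$, let $B_t^j=\{2^{-j}<\varphi_t\le2^{1-j}\}$. Then $\varphi\le\sum_j2^{1-j}1_{B^j}$. For $j=1$, Claim 2 gives

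$$\mathrm EV(1_{B^1})\le30\sqrt{T\ell}\;P\{\beta^*>1/196\}.$$

For $j\ge2$, write $B=B^j$ and let $u^B$ be the potential of the increments of $w^B$. On $B_t$ we have $w_t^B=1$ and $7\sqrt{\beta_t}\le1/2$. Therefore

$$(1_B-2u^B)^+\le2\cdot1_B\,(w^B-u^B-7\sqrt\beta)^+.$$

By (3) and Claims 3 and 4 again,

$$\mathrm EV(1_B)\le2w_0^B+\tfrac17w_0^B+64\eta\le3P\{7\sqrt{\beta^*}>2^{-j}\}+64\eta.$$

Sum over $j$, using $\sum_j2^{1-j}1\{x>2^{-j}\}\le4x$, and substitute into (5):

$$\mathrm E\hat q-q\le85\,\mathrm E\sqrt{\beta^*}+96\eta+30\sqrt{T\ell}\;P\{\beta^*>1/196\}.$$

By Claim 3, this is at most $K(\sqrt{\ell\eta}+\sqrt T\ell^{3/2}\eta)$. Claim 1 gives $\mathrm E(q-\hat q)^+\le\sqrt{2\pi/b}\le\sqrt{2\pi\eta}$. The identity

$$\mathrm E|\hat q-q|=\mathrm E\hat q-q+2\mathrm E(q-\hat q)^+$$

now bounds the mean absolute error by $K(\sqrt{\ell\eta}+\sqrt T\ell^{3/2}\eta)$ when $h\le1$.

For general $h$, apply this bound to $\min(h,M)/M$. Replacing $h$ by $\min(h,M)$ changes $q$ by at most $\mathrm E(H-M)^+$. It changes $\hat q$ by at most $V((h-M)^+)$, whose mean is at most $60\sqrt{T\ell}\,\mathrm E(H-M)^+$ by Claim 2. Theorem 1 follows. □

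The same lemmas give a bound that can be compared directly with (1). Let $H_t^1$ denote $H_t$ evaluated on the first mesh path.

**THEOREM 2** *For each $m\ge2$ there is a constant $K_m$, depending only on $m$, such that for all $\varepsilon>0$,*

$$P\{|\hat q-q|>\varepsilon\}\le\frac{K_m}{\varepsilon^m}\sum_{t=0}^{T-1}\mathrm E\big[W_t(1,1)^{m/2}(H_{t+1}^1+\varepsilon)^m\big]. \tag{6}$$

*In particular, fix a model in which*

$$\mathrm E\left[\frac{f_t^4(S_t^1,S_{t+1}^1)}{f_t^4(S_t^k,S_{t+1}^1)}\,(1+H_{t+1}^1)^4\right]<\infty\qquad\text{for }k=1,2\text{ and }t<T. \tag{7}$$

*Then, for all $\delta>0$ and $0<\gamma<1/2$,*

$$P\{|\hat q-q|>\delta b^{-\gamma}\}=O(b^{-2+4\gamma}).$$

Condition (7) amounts to assumptions (6) and (8) of Avramidis and Matzinger (2004), which are two of the four hypotheses of (1).

**PROOF** Denote the summands in (6) by $I_t$, and assume that they are finite. Note that $I_0=b^{-m/2}\mathrm E(H_1+\varepsilon)^m$. Claim 1 bounds the lower tail by $K_m\varepsilon^{-m}I_0$.

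For the upper tail, put $s=\varepsilon/3$. Take as rewards the increments $\alpha$ of $w_t=q_t+s$, and let $u$ be their potential. Then $\mathrm E\langle\alpha\rangle=q+s$. By (3),

$$P\{\hat q-q>\varepsilon\}\le P\{\langle\alpha\rangle-\mathrm E\langle\alpha\rangle>s\}+s^{-1}\mathrm E\langle(w-u-s)^+\rangle. \tag{8}$$

We use the inequality of Garsia (1973): if $\alpha_r\ge0$ is adapted to a filtration $(\mathcal G_r)$ and $\mathrm E[\sum_{j\ge r}\alpha_j\mid\mathcal G_r]\le\mathrm E[Z\mid\mathcal G_r]$ for all $r$, then $\|\sum_r\alpha_r\|_m\le m\|Z\|_m$. Applied to the chain started at stage $t$, it gives

$$\mathrm E[A_t^m\mid S_t]\le m^m\,\mathrm E[(H_t+s)^m\mid S_t].$$

Up to an additive constant, $\langle\alpha\rangle$ is an average of $b$ independent copies of $A_1$. The Marcinkiewicz–Zygmund inequality therefore bounds the first term in (8) by $K_ms^{-m}I_0$.

For the second term, apply Lemma 2 with $\Omega=\mathbb R^d$ and $i=1$, and integrate the tail:

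$$\mathrm E(w_t-u_t-s)^+(1)\le K_ms^{1-m}\mathrm E\sigma^m,\qquad \sigma^2=\mathrm E[W_t(1,1)(A_{t+1}^1)^2\mid\mathcal F_t].$$

Jensen's and Garsia's inequalities give $\mathrm E\sigma^m\le m^mI_t$. The paths are exchangeable and $u_T=w_T$, so (6) follows.

Finally, convexity gives $(G_t/b)^{-4}\le b^{-1}\sum_kf_t(S_t^k,\cdot)^{-4}$. Under (7), the quantity $\mathrm E[(bW_t(1,1))^4(1+H_{t+1}^1)^4]$ is therefore bounded in $b$, and $\mathrm EH_1^4<\infty$. Since $x^2\le1+x^4$, we get $I_t=O(b^{-2})$ for $m=4$, uniformly in $\varepsilon\le1$. Take $\varepsilon=\delta b^{-\gamma}$. □

The range $\gamma<1/2$ is the largest on which the error probability can be guaranteed to vanish. Indeed, for $T=1$ and $h_0=0$ the estimator is a sample mean, and the central limit theorem applies. For the same reason, the eighth-moment bound sketched in Avramidis and Matzinger (2004, Theorem 2) cannot hold on its stated range $\gamma<5/8$.

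## 4 Performance in diffusion models

Let $X$ be a Markov process in $\mathbb R^d$ on the time interval $[0,1]$, started at zero, and let $S_t=X_{t/T}$. Fix $\kappa\ge1$. We assume that, over every time interval of length $\tau$, the transition density $f$ satisfies

$$\kappa^{-1}\tau^{-d/2}e^{-\kappa|y-x|^2/\tau}\le f(x,y)\le\kappa\tau^{-d/2}e^{-|y-x|^2/(\kappa\tau)}\qquad\text{for all }x,y, \tag{9}$$

and that

$$0\le h_t(x)\le\kappa e^{\kappa|x|}\qquad\text{for all }t,x. \tag{10}$$

Bounds of the form (9) are classical for uniformly elliptic diffusions (Aronson, 1967). For the lower bounds we also require a non-empty open cone $\Gamma$ such that

$$h_t(x)\ge1/\kappa\qquad\text{for all }t\text{ and all }x\in\Gamma\text{ with }|x|\ge\kappa. \tag{11}$$

The mesh weights are unchanged by smooth invertible changes of the state variable. A non-degenerate Black–Scholes model can thus be described by its driving Brownian motion. In those coordinates, the maximum call, the geometric average call and the put tested by Avramidis and Matzinger (2004) satisfy (9)–(11).

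Put

$$n=b/T^{d/2},\qquad L=\log(ebT).$$

Roughly, $n$ is the number of mesh points within one time step's reach of a typical state. In this section $c$, $K$ and $T_0$ are positive constants that depend only on $d$, $\kappa$ and $\Gamma$, and may change from line to line.

**THEOREM 3** *Let $b\ge2$.*

*(a) Under (9) and (10),*

$$\mathrm E|\hat q-q|\le Ke^{K\sqrt L}\Big(\frac1{\sqrt n}+\frac{\sqrt T}n\Big).$$

*If $h\le\kappa$, the factor $e^{K\sqrt L}$ can be replaced by $L^{(d+5)/2}$.*

*(b) Let $X$ be standard Brownian motion and $h\equiv1$. For $T\ge T_0$ and $n\ge1$,*

$$\mathrm E\hat q-q\ge\frac c{L^{d+3/2}}\Big(\frac1{\sqrt n}+\frac{\sqrt T}n\Big).$$

*(c) Let $X$ be standard Brownian motion, and let (10) and (11) hold with $\kappa$ and $\Gamma$ independent of $T$. Take $b=\lceil T^\nu\rceil$ and let $T\to\infty$. If $\nu>(d+1)/2$, then $\mathrm E|\hat q-q|\to0$. If $(d-1)/2<\nu<(d+1)/2$, then $\mathrm E\hat q\to\infty$, while $q$ stays bounded.*

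**PROOF** We start with (a). Let $Q=\max_t|S_t|$. By (9), $P\{Q>s\}\le KTe^{-s^2/K}$. We can therefore choose $s_0=K\sqrt L\ge1$ with

$$\mathrm E[\kappa e^{\kappa Q};\,Q>s_0]\le1/b.$$

Let $\bar p_t$ be the density that $S_t$ would have if $X_0$ were uniform on the ball of radius $s_0+1$ about zero. Integrating the lower bound in (9) over $|x-y|\le\sqrt{t/T}$ gives $\bar p_t(y)\ge cs_0^{-d}$ for $|y|\le s_0$ and $t\ge1$.

By the Chapman–Kolmogorov equation, $\bar p_t(S_t)/p_t(S_t)$, $1\le t\le T$, is a reverse martingale with mean one. Its maximum $J$ therefore satisfies $P\{J>s\}\le1/s$. On $\{Q\le s_0\}$,

$$\rho_t\le\frac{\kappa T^{d/2}}{p_{t+1}(S_{t+1})}\le KT^{d/2}s_0^dJ\qquad\text{for all }t<T.$$

Since $\mathrm E\min(1,zJ)\le z(1+\log^+(1/z))$ for $z>0$, we obtain

$$\eta\le KL^{d/2+1}/n. \tag{12}$$

Apply Theorem 1 with $M=\kappa e^{\kappa s_0}$, or with $M=\kappa$ in the bounded case. This proves (a).

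For the lower bounds, multiply all states by $\sqrt T$, so that $S$ is a random walk with standard normal steps. Put

$$\varepsilon=\frac1{4\sqrt T},\qquad \overline W_t(i)=\sum_jW_t(i,j).$$

For $t<T$, call the node $(t,i)$ *cheap* if $S_t^i\in\Gamma$, $|S_t^i|\ge\kappa\sqrt T$ and $\overline W_t(i)\le\varepsilon$. Exercise at such a node collects a payoff while giving up very little future weight. Let $\chi_t(i)$ be the indicator that $(t,i)$ is cheap, and let $N=\mathrm E\sum_{t,i}\chi_t(i)$.

**CLAIM 5** Under (11), $\mathrm E\hat q\ge N/(2\kappa b)$. If $h\equiv1$, then $\mathrm E\hat q\ge1+N/(2b)$.

**PROOF OF CLAIM 5** Define $\mathcal F_t$-measurable variables $\pi_t(i)\in[0,1]$ by

$$\pi_0(i)=1,\qquad \pi_{t+1}(j)=\sum_iW_t(i,j)\pi_t(i)(1-\chi_t(i)).$$

In the recursion for $\hat q$ we have $v_t\ge\chi_th_t+(1-\chi_t)W_tv_{t+1}$. Multiplying by $\pi_t$, summing and iterating gives

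$$b\hat q\ge\sum_{t<T}\sum_i\pi_t(i)\chi_t(i)h_t(S_t^i)+\sum_i\pi_T(i)h_T(S_T^i). \tag{13}$$

By (2), $\mathrm E[\overline W_t(i)\mid\mathcal F_t]=1$ and

$$\sum_j(1-\pi_{t+1}(j))\le\sum_i(1-\pi_t(i))\overline W_t(i)+\varepsilon\sum_i\chi_t(i).$$

Hence $\mathrm E\sum_i(1-\pi_t(i))\le\varepsilon N$ for every $t\le T$.

Next, apply Lemma 1 with a unit reward at stage $t+1$ and no other reward, and let $m\to\infty$. This gives $\mathrm E[e^{-z\overline W_t(i)}\mid\mathcal F_t]\le1/(1+z)$. Taking $z=1/\varepsilon$, we get $\mathrm E[\chi_t(i)\mid\mathcal F_t]\le e\varepsilon$. Therefore

$$\mathrm E\sum_{t,i}\pi_t(i)\chi_t(i)\ge N-Te\varepsilon^2N=(1-e/16)N,\qquad \mathrm E\sum_i\pi_T(i)\ge b-N/4.$$

Both assertions follow from (13). □

**CLAIM 6** If $T\ge T_0$ and $n\le T$, then $N/b\ge c\sqrt T\min(n,1/n)\,L^{-d-3/2}$.

**PROOF OF CLAIM 6** We look for two paths that are far from all the others, one of which jumps towards the other. Put $\omega=\sqrt{2\log(3/\varepsilon)}$. Choose $s_1=K\sqrt L\ge\omega+2$ such that a standard normal vector has length greater than $s_1$ with probability at most $\varepsilon/12$.

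Fix $T/2\le t<T$. Let $\vartheta$ be the smallest number that is at least $2\kappa$ and satisfies

$$\lambda:=bt^{-d/2}e^{-\vartheta^2/2}\le c_1s_1^{-d},$$

where $c_1>0$ will depend only on $d$. Then $\vartheta\le K\sqrt L$ and $\lambda\ge c\min(n,1)L^{-d/2}$. Consider the shell

$$\Sigma=\{x\in\Gamma:\ \vartheta\le|x|/\sqrt t\le\vartheta+1/\vartheta\},$$

whose points satisfy $|x|\ge\kappa\sqrt T$.

Since $n\le T$, we have $L\le K\log(eT)$. For $T\ge T_0$ and every $y$ within distance $s_1$ of $\Sigma$, both $bp_t(y)$ and $bp_{t+1}(y)$ are therefore comparable to $\lambda$, with constants depending only on $d$. In particular,

$$P\{S_t^1\in\Sigma\}\ge c\lambda/(n\vartheta).$$

Condition on $S_t^1=x\in\Sigma$, and write $Y_j=S_{t+1}^j$. For $k\ge2$, put $x'=S_t^k$ and let $E_k$ be the event that the following three conditions hold:

1. $\omega\le|x'-x|\le\omega+1/\omega$.
2. Both $Y_1$ and $Y_k$ lie in the half-space $\{y:(x'-x)\cdot(y-x')\ge0\}$, and $|Y_k-x'|\le1$.
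3. $|Y_j-x|>s_1$ for all $j\ne1,k$, and $\sum_{j\ne1,k}W_t(1,j)\le\varepsilon/3$.

These events are disjoint, because $|Y_k-x|\le s_1$ on $E_k$. On the half-space in condition 2,

$$W_t^1(y)\le\frac{f_t(x,y)}{f_t(x',y)}\le e^{-|x'-x|^2/2}\le\frac\varepsilon3.$$

So $(t,1)$ is cheap on each $E_k$.

Condition 1 has probability at least $c\lambda/(b\omega)$. Given such an $x'$, condition 2 has probability at least $c\varepsilon/\omega$, by the standard lower bound on a normal tail. Given $x'$, condition 3 is independent of condition 2.

To estimate the probability of condition 3, note that some $Y_j$ with $j\ne1,k$ lies within $s_1$ of $x$ with probability at most a multiple of $\lambda s_1^d$. This is at most $1/4$ when $c_1$ is small. By (2),

$$\mathrm E\Big[\sum_jW_t(1,j)1\{|Y_j-x|>s_1\}\,\Big|\,\mathcal F_t\Big]\le\frac\varepsilon{12}.$$

Markov's inequality then shows that condition 3 has conditional probability at least $1/2$.

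Summing over $k$ and integrating over $x$, we obtain

$$\mathrm E\chi_t(1)\ge\frac{c\lambda^2\varepsilon}{n\vartheta\omega^2}\ge c\,\varepsilon\min(n,1/n)\,L^{-d-3/2}.$$

Summing over $t$ proves the claim. □

Claims 5 and 6 give the divergence in (c), and part (a) gives the convergence. The price is bounded by $\kappa\,\mathrm E\exp(\kappa\sup_{s\le1}|X_s|)<\infty$. This proves (c). The two claims also prove (b) when $1\le n\le T$, since then $\sqrt T/n\ge n^{-1/2}$.

It remains to show that $\mathrm E\hat q-1\ge cn^{-1/2}$ when $h\equiv1$ and $n\ge T\ge T_0$. Take $t=T-1$. By (2), $\hat q\ge b^{-1}\sum_i\max\{1,\overline W_t(i)\}$, and so

$$\mathrm E\hat q-1\ge\tfrac12\mathrm E|\overline W_t(1)-1|.$$

The event $|S_t^1|\le\sqrt T$ has probability at least $c$. Condition on $S_t^1=x$ in this range. Let $B_0$ be the unit ball about $x$, and let $B_1$ be a unit ball whose centre is at distance $\omega_0$ from $x$. For $T$ large in terms of $\omega_0$, the function $bp_t$ is comparable to $n$ on both balls, with constants depending only on $d$. Also $\mathrm E\sup_{B_0}G_t\le Kn$.

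By Chebyshev's and Markov's inequalities, with probability at least $1/2$ each ball contains at least $cn$ of the points $S_t^j$, and $\sup_{B_0}G_t\le Kn$. On this event,

$$W_t^1\ge c_2/n\ \text{ on }B_0,\qquad W_t^1\le Ke^{-(\omega_0-1)^2/2}/n\ \text{ on }B_1,$$

with constants depending only on $d$. Fix $\omega_0$ so that the second bound is at most $c_2/(2n)$.

Given $\mathcal F_t$, let $(Y_j')$ be an independent copy of $(Y_j)$. The differences $\xi_j=W_t^1(Y_j)-W_t^1(Y_j')$ are conditionally independent and symmetric. Each $j$ with $S_t^j\in B_0$ has $Y_j\in B_0$ and $Y_j'\in B_1$ with probability at least $c$. Hence, with probability at least $c$, at least $cn$ of the $|\xi_j|$ are $c_2/(2n)$ or larger. Khintchine's inequality gives

$$2\,\mathrm E|\overline W_t(1)-1|\ge\mathrm E\Big|\sum_j\xi_j\Big|\ge c\,\mathrm E\Big(\sum_j\xi_j^2\Big)^{1/2}\ge cn^{-1/2}.$$

This proves (b), and with it Theorem 3. □

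Part (b) and (12) show that both $\sqrt\eta$ and $\sqrt T\eta$ are needed in Theorem 1, up to powers of $\log(ebT)$.

For $d=1$, Theorem 3 points to $b/T$ as the relevant ratio. The put-option experiments of Avramidis and Matzinger (2004, Table 3) are consistent with this. For initial asset value 44, they report the following relative biases.

| $b/T$ | 4 | 8 | 16 |
|---|---|---|---|
| $T=50$ | 0.354 | 0.241 | 0.164 |
| $T=100$ | 0.353 | 0.232 | 0.154 |

The two rows have different maturities, so this is an illustration rather than a test.

## 5 Conclusion

For non-negative integrable payoffs, the stratified mesh estimator is consistent whenever transition densities exist. For bounded payoffs, its error is controlled by two terms. The first is a sampling error that does not add up across stages. The second comes from sparsely sampled states, whose contribution the mesh can inflate by a factor of about $\sqrt T$.

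For standard Black–Scholes puts and calls, the second term sets the critical mesh size $T^{(d+1)/2+o(1)}$. We have not determined the exact logarithmic factors, or the behaviour at the critical exponent itself.
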